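# Sharp Error Bounds for a Memorizing Diffusion Model of SDE Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional diffusion models trained on the increments of a stochastic differential equation are used to estimate its drift and to generate new trajectories. Guarantees such as that of Casado-Telletxea and Rivasplata (2026) assume an accurate denoiser. We study instead the exact minimizer of the empirical denoising loss, which can only replay training increments. We prove that this memorizing model generalizes when it is run autoregressively, and we determine its error up to logarithms. With $I$ trajectories in dimension $D\ge2$, sampling step $\Delta$ and conditioning bandwidth $h\le I^{-1/D}$, the squared Wasserstein error on path space has order
$$\min\Big\{1,\ \frac{h^2+\Delta}{Ih^D}\Big\}.$$
The drift is periodic and Lipschitz in space and may depend on time, and the diffusion parameter is unknown. At high frequency and for $D\ge3$, the model stops copying whole trajectories at $h\approx I^{-1/(D-2)}$. At $h=I^{-1/D}$ it learns the entire path law at rate $I^{-1/D}$. Throughout this range, the drift estimator extracted from the same denoiser has mean-squared error of order $1/\Delta$.

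## 1 Introduction

Many dynamical systems are described by a stochastic differential equation (SDE) with unknown coefficients and are observed through finitely many discretely sampled trajectories. One may then want to estimate the coefficients, or to simulate new trajectories with the correct law.

Conditional diffusion models have been proposed for both tasks. Tapia Costa et al. (2026) train a denoiser on the increments and read the drift off it. Liu et al. (2025) and Gao et al. (2025) generate paths one increment at a time. Casado-Telletxea and Rivasplata (2026) bounded the time-averaged mean-squared error (MSE) of the drift estimator under an oracle assumption on the denoiser. They ask for guarantees that dispense with this assumption, that allow time-dependent drifts or an unknown diffusion parameter, and that cover the sampling methods.

A basic obstacle is memorization. The exact minimizer of the empirical denoising loss reproduces its training set. Applied to whole trajectories, it returns their empirical measure, whose Wasserstein error is at least of order $(\log I)^{-1/2}$. It is therefore natural to expect that any useful guarantee needs enough regularization to make the denoiser accurate.

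This note shows that such regularization is unnecessary when the model is run one step at a time. Near a given state, the denoiser we study effectively uses a bounded number of training increments, and its drift estimate diverges as the grid is refined. However, a generated path can pass from one training trajectory to another whenever the two come close. We prove that this recombination recovers the law of the SDE at a polynomial rate, with a lower bound that matches up to logarithms. We also locate the threshold at which whole trajectories are copied.

Section 2 defines the denoiser, the generator and the drift estimator. Section 3 states and proves the error bound and then interprets it. Section 4 discusses limitations and open questions.

### 1.1 Related work

The model combines the closed-form, kernel-weighted score of Liu et al. (2025) with the use of one denoiser per time step, as in Gao et al. (2025). The latter paper proves a Kullback–Leibler bound for trained score networks. Berman et al. (2026) bound the one-step marginal error of an interpolating trajectory generator.

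Resampling transitions near the current state is an old idea in time series (Lall and Sharma, 1996; Paparoditis and Politis, 2002), and a related construction appears in Backhoff et al. (2022). The consistency theory of those methods keeps the time step fixed and lets the number of observations per neighbourhood diverge. Here that number stays bounded, and it may tend to zero. For the logarithmic rate of empirical path measures, see Dereich et al. (2003), Boissard and Le Gouic (2014) and He and Yuan (2026).

Kamb and Ganguli (2025) explain the novelty of generated images by the recombination of training patches. Our result concerns recombination in time and quantifies convergence to the true law. Farghly et al. (2026) give obstructions to benign overfitting in the score-matching loss. These do not apply to our conclusion, which concerns the path law and not the score.

The proof borrows the comparison of two walks in one environment from the theory of random walks in random environments (Bolthausen and Sznitman, 2002; Rassoul-Agha and Seppäläinen, 2005). It also uses the transport inequality and sequential coupling of Talagrand (1996). Revealing a random variable through increasingly precise Gaussian observations is in the spirit of Eldan et al. (2020). To our knowledge, the resulting criterion, Lemma 3.5, is new.

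## 2 Preliminaries

### 2.1 The SDE and the data

Consider the equation in $\mathbb R^D$
$$dY_t=\mu(t,Y_t)\,dt+\sigma\,dB_t,\qquad Y_0\sim\nu,\qquad t\in[0,1],\tag{1}$$
and let $P$ be the law of its solution. The drift is $\mathbb Z^D$-periodic in space. We write $|v|_{\mathbb T}$ for the distance from $v$ to $\mathbb Z^D$.

Let $Y^1,\dots,Y^I$ be independent solutions, driven by $B^1,\dots,B^I$. They are observed at the times $t_j=j\Delta$, $0\le j\le J$, where $\Delta=1/J$. Put $Y^i_j=Y^i_{t_j}$ and $Z^i_j=Y^i_{j+1}-Y^i_j$.

### 2.2 The empirical denoiser

The variance preserving forward process sends an increment $Z$ to $X_\tau=\alpha_\tau Z+\sigma_\tau G$, where $G$ is standard Gaussian and $\alpha_\tau^2+\sigma_\tau^2=1$. To define the denoiser away from the observed states, we also perturb the conditioning variable, as in Ho et al. (2022). The perturbation $\xi\in[-\frac12,\frac12)^D$ has density
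$$k_h(v)\propto\exp\big(-|v|_{\mathbb T}^2/2h^2\big).$$
The empirical loss at step $j$ and noise level $\tau>0$ is
$$\frac1I\sum_{i=1}^I\mathbb E_{G,\xi}\big|\mathsf D(\tau,\alpha_\tau Z_j^i+\sigma_\tau G,\,Y_j^i+\xi)-Z_j^i\big|^2 .$$
Among measurable functions that are periodic in the last argument, its minimizer is the conditional mean
$$\mathsf D_j(\tau,x,y)=\frac{\sum_i w_j^i(y)\,\mathcal N(x;\alpha_\tau Z^i_j,\sigma_\tau^2 I_D)\,Z_j^i}{\sum_i w_j^i(y)\,\mathcal N(x;\alpha_\tau Z^i_j,\sigma_\tau^2 I_D)},\qquad w_j^i(y)=\frac{k_h(y-Y_j^i)}{\sum_l k_h(y-Y_j^l)} .$$
This is the exact denoiser of the discrete law $\sum_iw_j^i(y)\delta_{Z_j^i}$. Solving the reverse diffusion exactly therefore returns $Z^i_j$ with probability $w_j^i(y)$.

#### 2.2.1 Path generation and drift estimation

The generator obtains $\hat Y_0$ by adding an independent $\xi$ to a uniformly chosen $Y_0^i$. For $j=0,\dots,J-1$, it draws a *label* $i_j$ with probabilities $w_j^i(\hat Y_j)$ and sets
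$$\hat Y_{j+1}=\hat Y_j+Z_j^{i_j}.$$
We call the linear interpolation $\hat Y$ of these points a *rollout*, and write $Q$ for its law given the data. The construction uses none of $\mu$, $\sigma$ and $\nu$.

Paths are compared in the time-averaged norm $\|x\|^2=\int_0^1|x_t|^2dt$. The corresponding 2-Wasserstein distance is $\mathcal W_2$.

The drift estimator of Tapia Costa et al. (2026) averages $a(\tau)X_\tau+b_\Delta(\tau)\mathsf D_j(\tau,X_\tau,y)$ over samples $X_\tau$ from the model's noised conditional law. Its coefficients satisfy $a(\tau)\alpha_\tau+b_\Delta(\tau)=1/\Delta$. With the Monte Carlo error removed, it equals
$$\hat\mu_j(y)=\frac1\Delta\sum_iw_j^i(y)Z_j^i$$
for every $\tau$. With $Y$ independent of the data, its time-averaged error is
$$\mathrm{MSE}=\frac1J\sum_{j<J}\mathbb E|\hat\mu_j(Y_{t_j})-\mu(t_j,Y_{t_j})|^2 .$$

## 3 Main results

Fix $L\ge1$ and $\sigma>0$.

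**Assumption 3.1 (Lipschitz drift).** The drift is measurable and bounded by $L$. For each $t$, the map $\mu(t,\cdot)$ is $\mathbb Z^D$-periodic and $L$-Lipschitz.

**Assumption 3.2 (Initial law).** The law $\nu$ is carried by $[0,1)^D$, where it has a density with values in $[1/L,L]$.

**Assumption 3.3 (Memorizing regime).** We have $D\ge2$ and $Ih^D\le1$.

No regularity in time is required. Periodicity and Assumption 3.2 exclude regions that the data rarely visit. Assumption 3.3 says that a ball of radius $h$ contains on average a bounded number of training states. Nothing is assumed about the accuracy of the denoiser, or about how $\Delta$ relates to $I$ and $h$.

Below, $c$ and $C$ are positive constants that depend only on $D,L,\sigma$ and may change from line to line.

### 3.1 The error bound

Define
$$\theta=\frac{h^2+\Delta}{Ih^D},\qquad n=\frac{I}{h\Delta},\qquad \ell=\log n .$$

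**Theorem 3.4 (Main Theorem).** *Let Assumptions 3.1–3.3 hold, and let $I\ge I_0(D,L,\sigma)$.*

*(a) The generated path law satisfies*
$$c\,\ell^{-C}\min\{1,\theta\}\ \le\ \mathbb E\,\mathcal W_2^2(Q,P)\ \le\ C\ell^{C}\min\{1,\theta\}.$$

*(b) With probability at least $1-C\ell^{D/2}/\theta-Cn^{-3}$, the rollout is an exact translate of one interpolated training trajectory.*

*(c) The drift estimator satisfies $c/\Delta-C\le \mathrm{MSE}\le C/\Delta$.*

*Proof.* We write the rollout in terms of a Brownian motion spliced together from the training noises. The main task is to show that this process remains close to Brownian after conditioning on the training set.

Assumption 3.3 gives $\theta\ge h^2+\Delta$ and $\theta\ge I^{-2/D}$. Also $IJ\le n$. We use three standard facts.

* **(F1)** Let $P_1$ be the law on $[0,1]$ of $\sigma$ or $\sqrt2\sigma$ times a Brownian motion, plus an adapted drift bounded by $2L$. Let $P_0$ be the law without the drift. Girsanov's theorem and Cauchy–Schwarz give $P_1(A)\le CP_0(A)^{1/2}$ and $P_0(A)\le CP_1(A)^{1/2}$.
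* **(F2)** The transition density of (1) has Gaussian upper and lower bounds with constants depending only on $D,L,\sigma$ (Aronson, 1968). Hence, modulo $\mathbb Z^D$, the density $\rho_t$ of $Y_t$ lies in $[c,C]$, and the transition density from time $s$ to time $t$ is at most $C(t-s)^{-D/2}$.
* **(F3)** Start (1) from any point at any grid time, and fix deterministic points $z_j$. The expected number of grid times with $|Y_{t_j}-z_j|_{\mathbb T}\le\varrho$ is at most $1+C\ell\varrho^2/\Delta$. Indeed, by (F2) and $D\ge2$, the probability at lag $m$ is at most $C\varrho^2/(m\Delta)$.

**The structure of a rollout.** Let $\omega=(Y_0^i,B^i)_{i\le I}$, and define the *offset* $e_j=\hat Y_j-Y_j^{i_j}$ modulo $\mathbb Z^D$. We claim that, for each $j$,
$$\text{given }\omega,\quad i_j\text{ is uniform},\quad e_j\sim k_h,\quad\text{and the two are independent.}\tag{2}$$
Put $\hat\rho_t=I^{-1}\sum_ik_h(\cdot-Y^i_t)$. Suppose that, given $\omega$, the point $\hat Y_j$ has density $\hat\rho_{t_j}$ modulo $\mathbb Z^D$. This is true for $j=0$. Then $(i_j,\hat Y_j)$ has density
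$$w_j^i(y)\hat\rho_{t_j}(y)=k_h(y-Y_j^i)/I,$$
which is (2). It follows that $\hat Y_{j+1}=Y_{j+1}^{i_j}+e_j$ has density $\hat\rho_{t_{j+1}}$, completing the induction.

For $t\in[t_j,t_{j+1})$, put $i(t)=i_j$ and $e(t)=e_j$. Define
$$\tilde Y_t=\hat Y_j+Y_t^{i_j}-Y_j^{i_j},\qquad W_t=\sum_i\int_0^t\mathbf 1\{i(v)=i\}\,dB_v^i .$$
Realize all random choices of the generator through auxiliary variables independent of $\omega$. The labels are adapted to the filtration generated by these variables and the training paths up to the current time. By Lévy's characterization, $W$ is a Brownian motion in that filtration. By periodicity,
$$d\tilde Y_t=\mu\big(t,\tilde Y_t-e(t)\big)\,dt+\sigma\,dW_t.\tag{3}$$

Fix a large constant $\kappa\ge1$ and put $r=\kappa h\sqrt\ell$. By (2), (3), Gaussian tails and a union bound, the following holds with probability at least $1-Cn^{-3}$:
$$\max_j|e_j|_{\mathbb T}\le r,\qquad |\hat Y_j-\hat Y_{k}|\vee\max_i|Y^i_j-Y^i_{k}|\le\kappa\sqrt{\ell\,|t_j-t_k|}\quad\text{for all }j,k.\tag{4}$$

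**Decomposition of the error.** Let $\Phi(x,w)$ be the solution of $y_t=x+\int_0^t\mu(v,y_v)dv+\sigma w_t$. Gronwall's inequality gives
$$\|\Phi(x,w)-\Phi(x',w')\|\le C\big(|x-x'|+\|w-w'\|\big).\tag{5}$$
Let $\gamma$ be Wiener measure and $\hat\nu=\mathrm{Law}(\hat Y_0\mid\omega)$. Set
$$Q_1=\mathrm{Law}(\tilde Y\mid\omega),\qquad Q_2=\mathrm{Law}(\Phi(\hat Y_0,W)\mid\omega),\qquad Q_3=\Phi_\#(\hat\nu\otimes\gamma).$$
Since $Q=\mathrm{Law}(\hat Y\mid\omega)$ and $P=\Phi_\#(\nu\otimes\gamma)$,
$$\mathcal W_2(Q,P)\le\underbrace{\mathcal W_2(Q,Q_1)}_{\text{(I) discretization}}+\underbrace{\mathcal W_2(Q_1,Q_2)}_{\text{(II) conditioning}}+\underbrace{\mathcal W_2(Q_3,P)}_{\text{(III) initialization}}+\underbrace{\mathcal W_2(Q_2,Q_3)}_{\text{(IV) memorization}}.$$

**Term (I): discretization error.** The path $\hat Y$ is the linear interpolation of $\tilde Y$. By (3), the mean square of this term is at most $\mathbb E\|\hat Y-\tilde Y\|^2\le C\Delta$.

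**Term (II): conditioning error.** By (3), Gronwall's inequality and (2), the mean square is at most $C\,\mathbb E\int_0^1|e(t)|_{\mathbb T}^2dt\le Ch^2$.

**Term (III): initialization error.** For a density bounded above and below on a cube, the empirical measure of $I$ samples lies within $\infty$-Wasserstein distance $C(\log I)^{3/4}I^{-1/D}$ of the true law, outside an event of probability $CI^{-2}$ (García Trillos and Slepčev, 2015). By (5), the mean square is at most $C(h^2+\ell^{2}I^{-2/D})$.

**Term (IV): memorization error.** We need two lemmas. The first says that if side information reveals little about each increment of a Brownian motion, then it changes the law of the whole path only slightly. Errors from different time intervals cost only logarithmic factors.

**Lemma 3.5.** *Let $W$ have law $\gamma$ and be adapted to a filtration $(\mathcal G_t)$, in which it need not be a martingale. Let $0<\varepsilon\le1/4$. Suppose that for all $0\le s<t\le1$ and all Schwartz functions $\varphi$,*
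$$\operatorname{Var}\big(\mathbb E[\varphi(W_t-W_s)\mid\mathcal G_s]\big)\le\varepsilon^2\,\mathbb E|\nabla\varphi(W_t-W_s)|^2+\varepsilon^4\|\nabla\varphi\|_\infty^2.\tag{6}$$
*Then $\mathbb E\,\mathcal W_2^2(\mathrm{Law}(W\mid\mathcal G_0),\gamma)\le C\varepsilon^2\log^C(1/\varepsilon)$.*

*Proof of Lemma 3.5.* Put $m=\lceil\log_2(1/\varepsilon)\rceil$. Write $\mathcal I$ for mutual information and $H$ for differential entropy. Variables denoted by $\zeta$ are standard Gaussian vectors, independent of each other and of $\mathcal G_1$.

*Step 1: one noisy increment.* Let $U=\delta^{-1/2}(W_{s+\delta}-W_s)+\zeta/m$. We show that
$$\mathcal I(\mathcal G_s;U)\le Cm^C\varepsilon^2/\delta.\tag{7}$$
The density $g$ of $\zeta/m$ satisfies $g\le m^D$ and $|\nabla g|^2\le m^{D+2}g$. The conditional density of $U$ is
$$F(z)=\mathbb E\big[g\big(z-\delta^{-1/2}(W_{s+\delta}-W_s)\big)\,\big|\,\mathcal G_s\big].$$
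Its mean $f$ is the $\mathcal N(0,(1+m^{-2})I_D)$ density. By (6),
$$\operatorname{Var}F(z)\le\delta^{-1}\big(\varepsilon^2m^{D+2}f(z)+\varepsilon^4m^{2D+2}\big).$$

Now $\mathcal I(\mathcal G_s;U)=\int\mathbb E[F\log(F/f)]\,dz$. The integrand is bounded both by $\operatorname{Var}(F)/f$ and by $f\log(m^D/f)$. On $\{f\ge\varepsilon^2\}$, whose volume is at most $Cm^{D/2}$, the first bound is at most $2m^{2D+2}\varepsilon^2/\delta$. On the complement, the second bound integrates to at most $Cm^C\varepsilon^2$. This proves (7).

*Step 2: noisy positions in a short window.* For $k\le m$ and $s+k\delta\le1$, let
$$V_q=W_{s+q\delta}-W_s+\sqrt\delta\,\zeta_q,\qquad 1\le q\le k.$$
Let $U_1,\dots,U_k$ be the variables of Step 1 for these $k$ intervals, with independent noises. In each coordinate, the noise in the partial sums of $\sqrt\delta\,U_q$ has covariance matrix $\delta m^{-2}(\min\{q,q'\})_{q,q'}$. The trace of this matrix is at most $\delta$, and hence so is its norm.

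Thus $V$ can be obtained from these partial sums by adding independent Gaussian noise, without changing its joint law with $\mathcal G_s$. The $U_q$ are independent, and adaptedness gives
$$H(U_q\mid U_{<q},\mathcal G_s)\ge H(U_q\mid\mathcal G_{s+(q-1)\delta}).$$
Data processing, the chain rule and (7) now give
$$\mathcal I(\mathcal G_s;V)\le\sum_{q\le k}\mathcal I(\mathcal G_{s+(q-1)\delta};U_q)\le Cm^C\varepsilon^2/\delta.\tag{8}$$

*Step 3: noisy positions on the whole interval.* Let $1/\delta$ be an integer, and put $S_k=W_{k\delta}+\sqrt\delta\,\zeta_k$ for $1\le k\le1/\delta$. We show that
$$\mathcal I(\mathcal G_0;S)\le Cm^C\varepsilon^2/\delta^2.\tag{9}$$
Each coordinate of $S_k$ has conditional variance $\delta v_k$ given $S_{<k}$. The Kalman recursion reads $v_1=2$ and $v_{k+1}=3-1/v_k$. This map contracts $[2,3]$ by a factor $1/4$. Hence, with $k'=\min\{k,m\}$,
$$H(S_k\mid S_{<k})-H(S_{k'}\mid S_{<k'})=\tfrac D2\log(v_k/v_{k'})\le D4^{-m}\le D\varepsilon^2.$$

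Put $s=(k-k')\delta$ and $V_q=S_{k-k'+q}-W_s$ for $1\le q\le k'$. This vector has the law of $(S_1,\dots,S_{k'})$. Given $\mathcal G_s$, the observations up to time $s$ contain only independent noise. Therefore
$$H(S_k\mid S_{<k},\mathcal G_0)\ge H(V_{k'}\mid V_{<k'},\mathcal G_s)\ge H(S_{k'}\mid S_{<k'})-\mathcal I(\mathcal G_s;V).$$
With (8), this gives $\mathcal I(\mathcal G_0;S_k\mid S_{<k})\le Cm^C\varepsilon^2/\delta$. Summing over $k$ proves (9).

*Step 4: coupling from coarse to fine scales.* Let $\delta_p=2^{-p}$ for $0\le p\le2m$. Construct $S^{2m}$ as in Step 3 at scale $\delta_{2m}$, and define recursively
$$S_k^{p-1}=S_{2k}^p+\sqrt{\delta_p}\,\zeta_k^p.$$
Each $S^p$ has the form of Step 3 at scale $\delta_p$. The coarser observations are functions of $S^p$ and independent noise, so
$$\mathcal I(\mathcal G_0;S^0,\dots,S^p)=\mathcal I(\mathcal G_0;S^p).$$

Let $M_p=\mathbb E[W\mid S^0,\dots,S^p]$ and $M_{-1}=0$. The linear interpolation of $S^p$, started at $0$, is another estimator of $W$. Its error consists of independent Brownian bridges on intervals of length $\delta_p$, plus the interpolated noise. As an operator on $L^2$, the covariance of this error has norm at most $2\delta_p^2$ and trace at most $2D\delta_p$. Conditional expectation minimizes the error of every linear functional, so the same bounds hold for $\operatorname{Cov}(W-M_p)$.

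The path $W$ and all the observations are jointly Gaussian. Let $\Gamma_p$ be the standardized innovation of $S^p$ given $S^0,\dots,S^{p-1}$. The $\Gamma_p$ are independent standard Gaussian vectors, and $M_p-M_{p-1}=A_p\Gamma_p$ for deterministic linear maps $A_p$. Since $A_pA_p^*\le\operatorname{Cov}(W-M_{p-1})$, we have $\|A_p\|_{\rm op}\le C\delta_p$.

Talagrand's inequality states that $\mathcal W_2^2(\pi,\mathcal N)\le2\,\mathrm{KL}(\pi\,\|\,\mathcal N)$ for a standard Gaussian law $\mathcal N$ in any dimension. Working given $\mathcal G_0$, and successively in $p$, couple $\mathrm{Law}(\Gamma_p\mid\mathcal G_0,\Gamma_{<p})$ optimally to a standard Gaussian vector $\Gamma'_p$. The $\Gamma_p'$ are then independent of each other and of $\mathcal G_0$. By (9),
$$\mathbb E|\Gamma_p-\Gamma_p'|^2\le2\,\mathcal I(\mathcal G_0;\Gamma_p\mid\Gamma_{<p})\le Cm^C\varepsilon^2/\delta_p^2 .$$
The powers of $\delta_p$ cancel when $A_p$ is applied. Summing over the $2m+1$ scales gives
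$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(M_{2m}\mid\mathcal G_0),\mathrm{Law}(M_{2m})\big)\le\mathbb E\Big\|\sum_pA_p(\Gamma_p-\Gamma_p')\Big\|^2\le Cm^C\varepsilon^2.$$
Finally, $\mathbb E\|W-M_{2m}\|^2\le2D\varepsilon^2$, so $M_{2m}$ can be replaced by $W$ in both laws. ∎

We apply the lemma with
$$\mathcal G_s=\sigma\big(\omega,\ \hat Y_0,\ i_j:t_j\le s\big).$$
Fix $s$. Let $\hat Y'$ be a second rollout on the same training set. It shares $\hat Y_0$ and the labels drawn up to time $s$, and it uses fresh randomness afterwards. Its associated objects carry primes. Define the *overlap*
$$\Lambda=\int_s^1\mathbf 1\{i(t)=i'(t)\}\,dt .$$

**Lemma 3.6.** *Uniformly in $s$, we have $\mathbb P(\Lambda>C\ell^C\theta)\le Cn^{-3}$.*

*Proof of Lemma 3.6.* Set
$$u=h/\sqrt\ell,\qquad m_0=\lceil h^2/(\ell^2\Delta)\rceil,\qquad M=\lceil C_0\,\theta\,\ell^{D/2+1}/\Delta\rceil,$$
where $C_0$ is a large constant. Note that $\sqrt{\ell(m_0-1)\Delta}\le u$. We assume (4) for both rollouts, and discard finitely many further events of probability at most $Cn^{-3}$.

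*Step 1: training trajectories meet regularly.* Fix $i$ and a run of $M$ consecutive steps, and condition on $Y^i$. For $l\ne i$, let $N$ count the steps of the run with $|Y^l_j-Y^i_j|_{\mathbb T}\le u$. By (F2), $\mathbb EN\ge cMu^D$. By (F3) and the Markov property, $\mathbb EN^2\le C(1+h^2/\Delta)\,\mathbb EN$. Hence
$$\mathbb P(N\ge1)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{cM\Delta u^D}{h^2+\Delta}\ge\frac{cC_0\ell}{I}.$$
These events are conditionally independent over $l$. Taking $C_0$ large and using a union bound, we may assume that
$$\text{in any }M\text{ consecutive steps, each trajectory comes within }u\text{ of another.}\tag{10}$$

*Step 2: the rollouts seldom disagree while they are close.* Consider only steps with $t_j>s$. Call a step *split* if $i_j\ne i_j'$, and *near* if $|\hat Y_j-\hat Y'_j|_{\mathbb T}\le3r$.

The difference $\tilde Y-\tilde Y'$ changes only during split steps. Deleting all other time intervals is a time change by stopping times. It yields a process $\Xi$ equal to $\sqrt2\sigma$ times a Brownian motion plus a drift bounded by $2L$. Extend $\Xi$ to $[0,1]$ with independent Brownian increments. As in (4), we may assume that
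$$|\Xi_{t_j}-\Xi_{t_k}|\le\kappa\sqrt{\ell\,|t_j-t_k|}\quad\text{for all }j,k.\tag{11}$$

The number of near split steps is at most the number of grid times with $|\Xi_{t_j}|_{\mathbb T}\le3r$. Without the drift, (F3) bounds the mean of this count by $1+C\ell r^2/\Delta$, from any starting point. Markov's inequality and the strong Markov property give an exponential tail at that scale, and (F1) transfers this tail to $\Xi$. We may therefore assume that there are at most $C\ell^5m_0$ near split steps.

Let $i_j^*$ be the index of the training state nearest to $\hat Y_j$ in $|\cdot|_{\mathbb T}$, and put $q_j=1-\max_iw_j^i(\hat Y_j)$. Condition on $\omega$ and on both rollouts before the labels of step $j$ are drawn. The event $i_j\ne i_j^*$ then has probability $q_j$, and a split has probability
$$1-\sum_iw_j^i(\hat Y_j)\,w_j^i(\hat Y_j')\ge q_j.$$

For adapted indicators $\chi_j$ with conditional means $p_j$, the usual exponential supermartingales give
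$$\sum p_j\le2\sum\chi_j+2x,\qquad \sum\chi_j\le2\sum p_j+x,$$
each with probability at least $1-e^{-x}$. Take $x=3\ell$. Apply the first inequality to near split steps, and the second to near steps with $i_j\neq i_j^*$. We may thus assume that
$$\Sigma:=\sum_{j\text{ near}}\big(\mathbf 1\{i_j\ne i_j'\}+\mathbf 1\{i_j\ne i_j^*\}+q_j\big)\le C\ell^5m_0.\tag{12}$$

*Step 3: each period of overlap contributes to $\Sigma$.* The rest of the argument is deterministic. Put $M_1=(\lceil\ell\rceil+1)M$. Consider a window of $M_1+m_0$ consecutive steps whose first step is not split. We claim that it contributes at least $cm_0$ to $\Sigma$.

At its first step, the rollouts are within $2r$ of each other. By (11), every step preceded by fewer than $m_0$ splits in the window is near. If the window contains $m_0$ splits, the first $m_0$ are near and the claim follows. Otherwise, all its steps are near.

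Let $d_j\le d_j^+$ be the two smallest of the distances $|\hat Y_j-Y^i_j|_{\mathbb T}$. By (4), $d_j\le r$. Call $j$ a *tie* if $d_j^+-d_j\le4\kappa u$. At a tie and during the next $m_0-1$ steps, (4) gives $d^+-d\le8\kappa u$. At each of these steps,
$$(d^+)^2-d^2\le80\kappa^2h^2,\qquad\text{and so}\qquad q\ge(1+e^{40\kappa^2})^{-1}.$$
A tie among the first $M_1$ steps therefore proves the claim.

Suppose there is no such tie. By (10), the index $i_j^*$ cannot stay constant for $M$ consecutive steps among the first $M_1$. There are two cases.

* If $\Delta\le h^2/\ell^2$, each distance changes by at most $2\kappa u$ per step. Without a tie, $i_j^*$ cannot change. This is a contradiction.
* If $\Delta>h^2/\ell^2$, then $m_0=1$, and one step with $i_j\ne i_j^*$ proves the claim. Suppose there is none. Then $|\hat Y_{j+1}-Y_{j+1}^{i_j^*}|_{\mathbb T}=d_j$, so $d_j$ is nonincreasing. Since there is no tie, $d_j$ drops by more than $4\kappa u$ whenever $i_j^*$ changes. There are thus at most $r/(4\kappa u)=\ell/4$ changes, and $i_j^*$ is constant for $M$ consecutive steps. This is again a contradiction.

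The claim is proved. Now cover the non-split steps greedily by disjoint windows of this kind. Only the last window can be cut short by the end of the grid. By (12), there are at most $C\ell^5$ windows, so
$$\Lambda\le\Delta+C\ell^5(M_1+m_0)\Delta\le C\ell^C\theta.\qquad∎$$

We can now verify (6). Let $(\mathsf H_v)$ be the heat semigroup. Itô's formula gives
$$\varphi(W_t-W_s)-\mathbb E\varphi(W_t-W_s)=\int_s^tN_v\cdot dW_v,\qquad N_v=(\mathsf H_{t-v}\nabla\varphi)(W_v-W_s).$$
The process $N$ is a martingale ending at $\nabla\varphi(W_t-W_s)$.

The two rollouts are independent and identically distributed given $\mathcal G_s$. In the filtration that reveals the training paths progressively, $W$ and $W'$ are Brownian motions with covariation $\mathbf 1\{i(v)=i'(v)\}I_D\,dv$. Consequently,
$$\begin{aligned}
\operatorname{Var}\big(\mathbb E[\varphi(W_t-W_s)\mid\mathcal G_s]\big)&=\operatorname{Cov}\big(\varphi(W_t-W_s),\varphi(W'_t-W'_s)\big)\\
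&=\mathbb E\int_s^tN_v\cdot N_v'\,\mathbf 1\{i(v)=i'(v)\}\,dv\\
&\le C\ell^C\theta\,\mathbb E|\nabla\varphi(W_t-W_s)|^2+Cn^{-3}\|\nabla\varphi\|_\infty^2 .
\end{aligned}$$
The last line uses Lemma 3.6, Cauchy–Schwarz and Doob's inequality.

Since $\theta\ge\Delta\ge1/n$, condition (6) holds with $\varepsilon^2=C\ell^C\theta$. If $\varepsilon\le1/4$, Lemma 3.5 couples $W$ to a Brownian motion independent of $\mathcal G_0$, and hence of $(\omega,\hat Y_0)$. By (5), the mean square of Term (IV) is at most $C\ell^C\theta$.

In all cases, (3) gives $\mathbb E\mathcal W_2^2(Q,P)\le C$, which covers $\varepsilon>1/4$. Together with Terms (I)–(III), this proves the upper bound in (a).

**Copying.** We show that, for any $j$ and $m$ with $j+m<J$,
$$\mathbb P(i_j,\dots,i_{j+m}\text{ are not all equal})\le C\ell^{D/2}\,\frac{m\Delta+h^2+\Delta}{\theta}+Cn^{-3}.\tag{13}$$
On (4), the first change of label can occur only at a step where trajectory $i_j$ is within $2r$ of another trajectory. Divide the $m$ steps into at most $1+2m\Delta/(h^2+\Delta)$ groups, each spanning a time of at most $h^2$. By (4), the two trajectories are within $4r$ at the first step of the relevant group.

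By (2), $i_j$ is independent of $\omega$. By (F2), each group therefore contributes probability at most
$$CIr^D\le C\ell^{D/2}(h^2+\Delta)/\theta.$$
This proves (13). Taking $j=0$ and $m=J-1$ gives (b).

**The lower bound.** Write $\mathcal E=\mathbb E\mathcal W_2^2(Q,P)$. We first show that
$$\mathcal E\ge c(h^2+\Delta)/\ell^2.\tag{14}$$
Rollouts are affine on each grid interval. By scaling, the squared distance from a Brownian path to the space of such functions is $\Delta^2$ times a sum of $J$ independent positive variables with a fixed law. It exceeds $c\Delta$ with probability at least $1/2$. By (F1), $\mathcal E\ge c\Delta$.

Next, (2) shows that, given $\omega$, the point $\tilde Y_t$ has density $\hat\rho_t$ modulo $\mathbb Z^D$. For $f=\hat\rho_t-\mathbb E\hat\rho_t$,
$$\mathbb E\int f\,(\hat\rho_t-\rho_t)=\mathbb E\int f^2=\frac1I\int\big(k_h^2-(k_h*\rho_t)^2\big)\ge\frac c{Ih^D}.$$
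Partition the torus into cubes of side comparable to $h$, and let $N_*$ be the largest number of points $Y^i_t$ in one cube. Each count is binomial with bounded mean, so $\mathbb EN_*^2\le C\ell^2$. Since $\operatorname{Lip}(\hat\rho_t)\le CN_*/(Ih^{D+1})$, we obtain
$$\mathbb E\operatorname{Lip}(f)^2\le C\ell^2/(Ih^{D+1})^2.$$

On the torus, $\int f(\hat\rho_t-\rho_t)\le\operatorname{Lip}(f)\,\mathcal W_2(\hat\rho_t,\rho_t)$. Cauchy–Schwarz therefore gives $\mathbb E\mathcal W_2^2(\hat\rho_t,\rho_t)\ge ch^2/\ell^2$. Integrating over $t$ yields $\mathbb E\mathcal W_2^2(Q_1,P)\ge ch^2/\ell^2$. By Term (I), $2\mathcal E+C\Delta\ge ch^2/\ell^2$. Combined with $\mathcal E\ge c\Delta$, this proves (14).

Put $\delta_0=\min\{1,\theta\}\,\ell^{-D/2-2}$. If $\delta_0\le h^2+\Delta$, then (14) is the required bound. Otherwise we count the paths that the generator can produce, using the following small-ball estimate.

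Take $N$ disjoint time windows of length $\delta$. Let $\psi_k$ be the $L^2$-normalized Haar function of window $k$, acting on the first coordinate. Suppose that $A$ is a union of at most $e^N$ sets of paths, and that on each set at least $N/2$ of the coefficients $\langle x,\psi_k\rangle$ are constant. Then, for a constant $\eta>0$,
$$P\big(\operatorname{dist}(\cdot,A)\le\eta\delta\sqrt N\big)\le Ce^{-N}.\tag{15}$$
Indeed, without drift the coefficients are independent $\mathcal N(0,\sigma^2\delta^2/12)$ variables. By Bessel's inequality and the volume of a Euclidean ball, each set contributes probability at most $(C\eta)^{N/2}$. This is at most $e^{-3N}$ for small $\eta$. A union bound and (F1) give (15).

Now take $\delta=\lceil\delta_0/\Delta\rceil\Delta\le2\delta_0$, and use $N=\lfloor1/\delta\rfloor\ge c\ell^2$ consecutive windows starting at time $0$. Call a window *broken* if it contains a step $j\ge1$ with $i_j\ne i_{j-1}$. By (13), each window is broken with probability at most $C/\ell^2$. By Markov's inequality, there is a set of $\omega$ of probability at least $1/2$ on which, with conditional probability at least $1/2$, at most $CN/\ell^2$ windows are broken.

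Describe such a rollout by $i_0$, the list of broken windows, and the last label in each of them. For large $I$, the number of descriptions is at most
$$I(NI+1)^{CN/\ell^2}\le e^{CN/\ell}\le e^N.$$
On each unbroken window, the rollout is a translate of a training trajectory specified by the description. Since $\psi_k$ has mean zero, the description and the data determine the corresponding coefficient.

Thus (15) applies to a set $A$ with $Q(A)\ge1/2$. Under any coupling of $Q$ and $P$, the squared distance then exceeds $\eta^2\delta^2N\ge c\delta_0$ with probability at least $1/4$. Hence $\mathcal E\ge c\delta_0$, which completes (a).

**The drift estimator.** Since $|\mu|\le L$, the error $\hat\mu_j(y)-\mu(t_j,y)$ differs by at most $2L$ from
$$\frac\sigma\Delta\sum_iw_j^i(y)\big(B^i_{t_{j+1}}-B^i_{t_j}\big).$$
The weights are independent of these increments. The mean square of this sum is therefore $\sigma^2D\Delta^{-1}\,\mathbb E\sum_iw^i_j(y)^2$. This gives the upper bound in (c).

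For the lower bound, put $\varrho=I^{-1/D}\ge h$. By (F2), with probability at least $c$, some training state lies within $\varrho$ of $y$. On that event,
$$\frac1{\max_iw_j^i(y)}\le e^{1/2}\sum_l\exp\big(-|y-Y_j^l|_{\mathbb T}^2/2\varrho^2\big).$$
The right-hand side has expectation at most $C$. By Markov's inequality, $\max_iw_j^i(y)\ge c$ with probability at least $c$, uniformly in $j$ and $y$. This proves (c). ∎

### 3.2 Interpreting the bound

The parameters enter Theorem 3.4 as follows.

* **Copying time.** Up to logarithms, $\theta$ is the time for which a rollout follows one training trajectory before it meets another. The error $\sqrt\theta$ is the size of a Brownian fluctuation over a single copied segment, although the path contains about $1/\theta$ segments.
* **Sampling frequency.** Refining the grid makes the drift estimator worse. It improves the generator until $\Delta\approx h^2$, because more encounters between trajectories become visible. The drift MSE can therefore rank generators in the wrong order.
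* **Dimension.** For $\Delta\le h^2$, we have $\theta\asymp1/(Ih^{D-2})$. The volume $h^D$ of classical kernel estimation is replaced by $h^{D-2}$, which for $D\ge3$ is the order of the Newtonian capacity of a ball.

The theorem gives the following phase diagram.

**Corollary 3.7.** *Let Assumptions 3.1–3.3 hold with $h=I^{-\alpha}$ and $\Delta\asymp I^{-\beta}$, where $\alpha\ge1/D$ and $\beta>0$. Put*
$$\lambda=1+\min\{2\alpha,\beta\}-\alpha D.$$
*As $I\to\infty$, we have $\mathrm{MSE}\asymp I^\beta$, and the following hold.*

1. *If $\lambda<0$, the rollout is a translate of an interpolated training trajectory with probability tending to one.*
2. *If $\lambda>0$, then $\mathbb E\mathcal W_2^2(Q,P)=I^{-\lambda+o(1)}$. With probability tending to one, the rollout is at distance at least $c/\sqrt{\log I}$ from every such translate.*
3. *If $\lambda>0$, the mean squared Wasserstein error for the supremum norm is at most $I^{-\lambda/2+o(1)}$.*

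*Proof.* We have $\theta\asymp I^{-\lambda}$ and $\ell\asymp\log I$. Theorem 3.4 gives the order of the MSE, the first statement, and the rate in the second.

Apply (15) with $N=\lceil\log I\rceil$ and $\delta=1/N$, taking for $A$ the translates of the $I$ interpolated trajectories. With probability tending to one, a fresh solution of (1) is at distance at least $\eta/\sqrt N$ from $A$. Under an optimal coupling, its distance from the rollout is $o(1/\sqrt N)$ in probability. This completes the second statement.

For the third, let $\operatorname{osc}_\delta$ denote the modulus of continuity. For continuous paths,
$$\|x-y\|_\infty\le\delta^{-1/2}\|x-y\|+\operatorname{osc}_\delta(x)+\operatorname{osc}_\delta(y).$$
Take $\delta=\sqrt\theta\ge\Delta$. By (1) and (3), both moduli have mean square at most $C\ell\delta$. The optimal coupling for $\|\cdot\|$ then gives the bound $C\ell^C\sqrt\theta$. ∎

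For example, take $D=6$ and $\Delta=1/I$. At $h=I^{-1/6}$, the Wasserstein error is $I^{-1/6}$ up to logarithms. This is the rate of the empirical measure of a single six-dimensional snapshot. At $h=I^{-1/5}$, almost all balls of radius $h$ contain no training state at a given time, yet the error is still $I^{-1/10}$. At $h=I^{-\alpha}$ with $\alpha>1/4$, the model copies whole trajectories.

## 4 Conclusions and future work

Theorem 3.4 gives two-sided bounds for a conditional diffusion model of SDE trajectories, with no assumption on the accuracy of its denoiser. A model that memorizes every increment can learn the path law at a polynomial rate while its drift estimate diverges. Its error is governed by how often the training trajectories meet.

The result has several limitations. The drift is periodic, the noise is additive, and the reverse diffusion is solved exactly. The logarithmic factors are not optimized. The lower bound concerns this particular generator, and estimators that smooth more may converge faster.

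We also use one denoiser per time step. Pooling all steps, as Tapia Costa et al. (2026) do for time-homogeneous drifts, makes the weights depend on the future of the training paths. The spliced noise then need not be Brownian, and the error of the pooled model remains open. State-dependent diffusion matrices are another open case, because the solution map no longer satisfies (5). Finally, it would be useful to know whether networks trained nearly to interpolation exhibit the same threshold.

## References

- D. G. Aronson (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- J. Backhoff, D. Bartl, M. Beiglböck and J. Wiesel (2022). Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32.
- J. Berman, T. Blickhan and B. Peherstorfer (2026). Stochastic lifting for generating trajectories of stochastic physical systems. arXiv:2605.29194.
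- E. Boissard and T. Le Gouic (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- E. Bolthausen and A.-S. Sznitman (2002). On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.* 9.
- I. Casado-Telletxea and O. Rivasplata (2026). Error bounds for a diffusion model-based drift estimator. arXiv:2606.02115.
- S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.* 16.
- R. Eldan, D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- T. Farghly, B. Dupuis, A. Durmus and U. Simsekli (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
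- X. Gao, J. Zha and X. Y. Zhou (2025). Generating solution paths of Markovian stochastic differential equations using diffusion models. arXiv:2509.08731.
- N. García Trillos and D. Slepčev (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67.
- X. He and F. Yuan (2026). Sharp functional quantization and empirical Wasserstein rates for Itô processes. arXiv:2608.07879.
- J. Ho, C. Saharia, W. Chan, D. Fleet, M. Norouzi and T. Salimans (2022). Cascaded diffusion models for high fidelity image generation. *J. Mach. Learn. Res.* 23.
- M. Kamb and S. Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- U. Lall and A. Sharma (1996). A nearest neighbor bootstrap for resampling hydrologic time series. *Water Resour. Res.* 32.
- Y. Liu, Y. Chen, D. Xiu and G. Zhang (2025). A training-free conditional diffusion model for learning stochastic dynamical systems. *SIAM J. Sci. Comput.* 47.
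- E. Paparoditis and D. Politis (2002). The local bootstrap for Markov processes. *J. Statist. Plann. Inference* 108.
- F. Rassoul-Agha and T. Seppäläinen (2005). An almost sure invariance principle for random walks in a space-time random environment. *Probab. Theory Related Fields* 133.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- M. Tapia Costa, N. Kantas and G. Deligiannidis (2026). Drift estimation for stochastic differential equations with denoising diffusion models. arXiv:2602.17830.
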